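# Distributed Adaptive Optimization in Finite Time on Switching Strongly Connected Directed Graphs via Label-Free Continuous-Time Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note studies distributed optimization with nonconvex local costs whose gradients are only locally Lipschitz. The directed communication graph may switch arbitrarily fast, provided that its weights are bounded and that its edges of weight above a fixed positive level form a strongly connected graph at almost every instant. An adaptive sliding-mode algorithm is proposed for identical agents that have no labels, no common clock and no global information. If the global cost is convex with a nonempty bounded set of minimizers, every solution reaches a common minimizer in finite time, and all adaptive gains and internal states become constant. For a nonconvex global cost with the Kurdyka–Łojasiewicz property and an outward-pointing gradient at infinity, a common critical point is reached instead. Unknown bounded disturbances on the decision variables are rejected exactly. On unbalanced graphs each agent needs its own current out-degree. The initial decision variables are arbitrary, while two internal variables start at zero. The results assume ideal relays and instantaneous communication.**

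***Index Terms*—Adaptive control, distributed optimization, finite-time convergence, switching directed graphs.**

## I. Introduction

Estimation, regression and dispatch problems over networks often require a group of agents to minimize a sum of private costs. When the links are one-way, two difficulties arise. The agents cannot exchange information symmetrically, and the gains that guarantee convergence usually depend on data that no agent has.

In discrete time, gradient tracking converges linearly on time-varying directed graphs for sufficiently small stepsizes [1], [2], and recent methods select stepsizes from local information [3]. In continuous time, the algorithms of [4], [5] treat weight-balanced graphs with gains tuned to the graph and the costs. Li, Ding, Sun and Li [6] introduced adaptive gains in this setting. Their main theorem asserts global asymptotic convergence, with convergent gains, under three hypotheses: the graph is fixed, strongly connected and weight-balanced; the local gradients are locally Lipschitz; and the global cost is strongly convex. For unbalanced graphs they use the left null vector of the Laplacian. This vector is avoided in [7] by weight balancing. It is estimated in [8], using agent labels, states of the size of the network and globally Lipschitz gradients. All these results are asymptotic.

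Finite-time convergence is known in more restricted settings. The methods of [9], [10] estimate the average gradient over undirected graphs. The zero-gradient-sum method, whose basic form inverts local Hessians, has prescribed-time versions [11], [12], including a recent one for unbalanced graphs [13]. The finite-time gradient estimator of [14] handles unbalanced graphs with strongly convex local costs. To our knowledge, finite-time convergence without global information has not been obtained under the hypotheses of [6], even on a fixed graph.

Three obstacles have to be overcome.

1. Exact average tracking by sign feedback [15], [16] relies on symmetric links. On directed graphs, sign couplings leave an undetermined common drift [17].
2. A gain that integrates an error may converge without ever becoming large enough for exact tracking.
3. Nonconvex local costs with fast-growing gradients can outrun an adaptive gain. Example 1 shows that this happens to the algorithm of [6], so that its main theorem needs an additional hypothesis.

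This note resolves all three. Compared with the main theorem of [6], convergence takes finite time, the graph may be unbalanced and switch without dwell time, and strong convexity is replaced by Assumption 1 below. Bounded disturbances are also allowed. The main tool is an exact average tracker for switching unbalanced graphs. It is combined with a gain that can rest only at integers, and with an inward pull that acts while the gradient estimate is wrong.

Several ingredients are borrowed. Estimating the average gradient and then following a nonsmooth flow is the architecture of [9], [10]. Surplus variables come from [18], and the combination of row and column Laplacians follows push–pull methods [2]. Normalized gradient flows were studied in [19]. The gain law is a continuous analogue of logic-based switching [20].

Section II collects preliminaries and Section III states the problem. Sections IV and V treat weight-balanced and unbalanced graphs. Section VI gives examples, and Section VII concludes.

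## II. Notations and Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $[a]_+=\max\{a,0\}$. For $u\in\mathbb R^N$, let $\operatorname{osc}u=\max_iu_i-\min_iu_i$. The relay $\operatorname{Sgn}(a)$ equals $\{a/|a|\}$ for $a\ne0$ and $[-1,1]$ for $a=0$. It acts on vectors coordinatewise. For $w\in\mathbb R^n$, $\operatorname{Dir}(w)$ equals $\{w/\|w\|\}$ for $w\neq0$ and the closed unit ball for $w=0$.

A $C^1$ function $f$ has the *Kurdyka–Łojasiewicz (KL) property* if the following holds at every $\bar z$. There are $\epsilon>0$ and a continuous concave $\varphi:[0,\epsilon)\to[0,\infty)$, which is $C^1$ on $(0,\epsilon)$ with $\varphi(0)=0$ and $\varphi'>0$, such that

$$\varphi'(f(z)-f(\bar z))\,\|\nabla f(z)\|\ge1 \tag{1}$$

for all $z$ near $\bar z$ with $0<f(z)-f(\bar z)<\epsilon$. Real analytic functions and $C^1$ semialgebraic functions have this property [21].

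### B. Graph Theory

There are $N\ge2$ agents, and $a_{ij}>0$ means that agent $i$ receives from agent $j$. Fix $0<\underline a\le\bar a$ and put $\bar d=N\bar a$. A matrix $\mathcal A=[a_{ij}]$ is *admissible* if $a_{ii}=0$, $0\le a_{ij}\le\bar a$, and the edges with $a_{ij}\ge\underline a$ form a strongly connected graph. Let $d_i=\sum_ja_{ji}$ be the out-degree of agent $i$, and define

$$(\mathcal Lu)_i=\sum_ja_{ij}(u_i-u_j),\qquad(\mathcal Bu)_i=d_iu_i-\sum_ja_{ij}u_j .$$

Then $\sum_i(\mathcal Bu)_i=0$ for all $u$. The graph is *weight-balanced* if $\mathcal B=\mathcal L$.

*Lemma 1:* There is $C_0=C_0(N,\underline a,\bar a)$ such that $\operatorname{osc}u\le C_0\max_i|(\mathcal Lu)_i|$ for every admissible $\mathcal A$ and every $u\in\mathbb R^N$.

*Proof:* Let $\epsilon=\max_i|(\mathcal Lu)_i|$ and $h_i=\max_ju_j-u_i\ge0$. Then $\sum_ja_{ij}h_j\le\bar dh_i+\epsilon$. Hence $h_j\le(\bar dh_i+\epsilon)/\underline a$ whenever $a_{ij}\ge\underline a$. Start at a node with $h_i=0$ and iterate along paths of length at most $N-1$. ■

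### C. Nonsmooth Analysis

Facts (F1) and (F2) are elementary and concern locally absolutely continuous scalar functions of time. Almost everywhere is abbreviated a.e.

- **(F1)** One has $\dot\phi=0$ a.e. on $\{\phi=0\}$. Hence, for a.e. $t$, $\frac d{dt}|\phi|=\theta\dot\phi$ for every $\theta\in\operatorname{Sgn}(\phi)$. Also, for a.e. $t$, the derivative of a finite maximum or minimum equals that of each function attaining it.
- **(F2)** If $\phi\ge0$ and $\dot\phi\le-1$ a.e. on $\{t\ge t_0:\phi(t)>0\}$, then $\phi(t)=0$ for $t\ge t_0+\phi(t_0)$.
- **(F3)** ([22]; see also [23]) Let $\xi$ be a bounded curve in $\mathbb R^n$ with $\|\xi(t_2)-\xi(t_3)\|\le\|\xi(t_1)-\xi(t_3)\|$ whenever $t_1\le t_2\le t_3$. Then $\xi$ has finite length.
- **(F4)** ([24, Lemma 6]) If a KL function is constant on a compact set $\Omega$, then (1) holds with a single pair $(\epsilon,\varphi)$ for all $\bar z\in\Omega$ and all $z$ in a neighborhood of $\Omega$ with $0<f(z)-f(\bar z)<\epsilon$.

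## III. Problem Statement and Equivalent Formulations

Agent $i$ can evaluate the gradient of its cost $f_i:\mathbb R^n\to\mathbb R$ at its own decision variable $x_i$. The problem is

$$\min_{z\in\mathbb R^n}f(z),\qquad f=\sum_{i=1}^Nf_i. \tag{2}$$

*Assumption 1:* Each $f_i$ is differentiable and $\nabla f_i$ is locally Lipschitz. In addition, one of the following holds:

(a) $f$ is convex, and its set of minimizers is nonempty and bounded;

(b) $f$ has the KL property, and there are $R\ge1$ and $c\in(0,1]$ such that

$$\nabla f(z)^{\mathrm T}z\ge c\|z\|\quad\text{for }\|z\|\ge R. \tag{3}$$

Case (a) includes all strongly convex $f$, and hence the cost assumption of [6]. Inequality (3) also holds in case (a). Indeed, such an $f$ grows at least linearly at infinity, and $\nabla f(z)^{\mathrm T}z\ge f(z)-f(0)$.

*Assumption 2:* The weights $a_{ij}(t)$ are measurable, and $\mathcal A(t)$ is admissible for a.e. $t$, with constants $\underline a,\bar a$ independent of $t$.

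Every fixed strongly connected graph satisfies Assumption 2. The agents do not know $N,\underline a,\bar a,R,c$ or any Lipschitz constant.

By Lemma 1, the $x_i$ coincide at a critical point of $f$ exactly when $\mathcal Lx=0$ and $\sum_i\nabla f_i(x_i)=0$. In case (a), these conditions are equivalent to solving (2).

## IV. Distributed Adaptive Finite-Time Algorithm on Weight-Balanced Directed Graphs

The building block is the following *tracker*. It has inputs $g_i\in\mathbb R^n$, outputs $y_i\in\mathbb R^n$, gains $k_i\ge1$ and disturbances $\delta_i$:

$$\dot v_i=-(\mathcal Bu)_i,\qquad u_i=k_i^2\sigma_i, \tag{4a}$$

$$\dot q_i=\sigma_i-2\tau_i-k_i(\mathcal L\tau)_i, \tag{4b}$$

$$\dot y_i=k_i\tau_i-\sqrt{k_i}\,\eta_i+\delta_i. \tag{4c}$$

Here the surplus is $s_i=g_i+v_i-y_i$, and

$$\sigma_i\in\operatorname{Sgn}(s_i),\qquad\tau_i\in\operatorname{Sgn}(q_i),\qquad\eta_i\in\operatorname{Sgn}((\mathcal Ly)_i).$$

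In this section $\mathcal B=\mathcal L$, so (4) uses only differences with in-neighbors. We always take $\sum_iv_i(0)=0$, for instance $v_i(0)=0$. This sum is conserved, and therefore

$$\sum_is_i=\sum_ig_i-\sum_iy_i. \tag{5}$$

The algorithm runs two trackers with the same gains.

- The *position tracker* has input $p_i$, output $x_i$, surplus $s_i^x$ and an unknown bounded measurable disturbance $\delta_i$.
- The *gradient tracker* has input $\nabla f_i(x_i)$, output $w_i$, surplus $s_i^w$ and no disturbance.

The loop is closed by

$$\dot p_i\in-\nu_i\operatorname{Dir}(w_i)-\sqrt{k_i}\,\min\{1,\|s_i^w\|\}\frac{x_i}{1+\|x_i\|}, \tag{6a}$$

$$\dot k_i=\nu_i:=\psi(k_i)+\rho_i+\sum_ja_{ij}[k_j-k_i]_+,\qquad k_i(0)\ge1, \tag{6b}$$

where

$$\rho_i=\min\{1,\ \|s_i^x\|+\|s_i^w\|+\|(\mathcal Lx)_i\|+\|w_i\|\},$$

$$\psi(k)=(k-m)\sqrt{m+1-k}\quad\text{for }k\in[m,m+1],\ m\in\mathbb Z.$$

The function $\psi$ is continuous, takes values in $[0,1]$, and vanishes exactly at the integers.

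A *solution* is a locally absolutely continuous function that satisfies (4) and (6) for a.e. $t$, with some admissible values of the set-valued terms. The right-hand side is affine in these values. It therefore has nonempty compact convex values. It is also locally bounded and upper semicontinuous in the state, and it has a selection measurable in $t$. Hence local solutions exist [25, §7]. Uniqueness is not needed, since the results hold for all solutions.

Write $\kappa=\min_ik_i$ and $K=\max_ik_i$.

*Lemma 2:* Under Assumption 2, every solution of (4), (6) has the following properties.

1. There are constants $\Delta,\bar\nu$ with $K-\kappa\le\Delta$ and $0\le\nu_i\le\bar\nu$. The solution extends to $[0,\infty)$.
2. If $K$ is bounded, then $\nu_i=\rho_i=0$ for all $i$ and a.e. $t$ beyond some finite time.
3. If $\rho_i=0$ for all $i$ and a.e. $t$ beyond some finite time, then $K$ is bounded.

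*Proof:* 1) The last term of (6b) vanishes at an agent with $k_i=K$. By (F1),

$$\dot K\le\psi(K)+\max_i\rho_i\le2\quad\text{a.e.} \tag{7}$$

Let $W=\sum_i(K-k_i)$. If $W>0$, the ordered list of gains has a gap of length at least $W/N^2$. Some agent below this gap receives, with weight at least $\underline a$, from an agent above it. Since all $\nu_i\ge0$,

$$\dot W\le2N-\underline aW/N^2\quad\text{a.e.}$$

Thus $K-\kappa\le W\le\Delta:=\max\{W(0),2N^3/\underline a\}$, and $\nu_i\le\bar\nu:=2+\bar d\Delta$. All other derivatives in (4), (6) are bounded by a polynomial in $K$, and $K$ grows at most linearly. So there is no finite escape.

2) Each $k_i$ is nondecreasing and has a finite limit $m$. Since $\dot k_i\ge\psi(k_i)$, we must have $\psi(m)=0$, so $m$ is an integer. Once $k_i\ge m-\frac12$,

$$\tfrac d{dt}(m-k_i)\le-\tfrac12\sqrt{m-k_i}.$$

Hence $k_i$ reaches $m$ in finite time. Afterwards $0\le\rho_i\le\nu_i=0$ a.e.

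3) By (7), $\dot K\le\psi(K)$ a.e. beyond some $t_0$. Choose an integer $m\ge K(t_0)$. For $k\ge m$ we have $\psi(k)\le k-m$. Gronwall's inequality applied to $[K-m]_+$ gives $K\le m$. ■

The next lemma is the main technical result. It does not require weight balance.

*Lemma 3:* Let Assumption 2 hold. Consider (4) on $[0,\infty)$ with locally Lipschitz inputs, continuous gains $k_i\ge1$ and $\sum_iv_i(0)=0$. Then $q\equiv0$ after a finite time. Moreover, for all $\Delta,D>0$ there is $\kappa^\star=\kappa^\star(N,\underline a,\bar a,\Delta,D)$ with the following properties.

1. If $\kappa\ge\kappa^\star$, $K-\kappa\le\Delta$ and $\|\delta_i\|\le D$ for all large $t$, then $y_1=\dots=y_N$ after a finite time.
2. If, in addition, $\|\dot g_i\|\le D\sqrt\kappa$ for a.e. large $t$, then after a finite time $s_i=0$ and $y_i=\frac1N\sum_jg_j$ for all $i$.

*Proof:* See Appendix A. ■

*Lemma 4:* Let Assumption 1 hold, and let $\alpha\ge0$ be locally integrable with $\int_{t_0}^\infty\alpha\,dt=\infty$. If $\xi$ is a bounded solution of $\dot\xi\in-\alpha(t)\operatorname{Dir}(\nabla f(\xi))$ on $[t_0,\infty)$, then $\nabla f(\xi(t))=0$ for all large $t$.

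*Proof:* See Appendix B. ■

*Theorem 1:* Let Assumptions 1 and 2 hold, and let the graph be weight-balanced for a.e. $t$. Let the disturbances be bounded and measurable. Take any initial state with $k_i(0)\ge1$ and with $\sum_iv_i(0)=0$ in both trackers. Then every solution of (4), (6) extends to $[0,\infty)$. For each such solution there are $T<\infty$ and $z^\star$ with $\nabla f(z^\star)=0$ such that

$$x_1(t)=\dots=x_N(t)=z^\star\quad\text{for all }t\ge T.$$

All states, including the gains $k_i$, are constant on $[T,\infty)$. Under Assumption 1(a), $z^\star$ solves (2).

*Proof:* Global existence follows from Lemma 2. Steps 1–4 show that the gains are bounded, and Step 5 draws the conclusion.

Suppose that $K$ is unbounded. By monotonicity and Lemma 2, $\kappa(t)\to\infty$ and $K-\kappa\le\Delta$. Thus every threshold $\kappa^\star$ of Lemma 3 is eventually exceeded.

*Step 1: Agreement.* By (6a), $\|\dot p_i\|\le\bar\nu+\sqrt K\le D\sqrt\kappa$ for a constant $D$, which we also take to bound the disturbances. Apply part 2 of Lemma 3 to the position tracker and part 1 to the gradient tracker. After a finite time,

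$$s_i^x=0,\qquad x_i=\xi:=\frac1N\sum_jp_j,\qquad w_1=\dots=w_N=:w.$$

Part 1 needs no bound on the input, so no Lipschitz constant has been used yet. Averaging (6a) gives

$$\dot\xi\in-\alpha\operatorname{Dir}(w)-\beta\frac{\xi}{1+\|\xi\|}, \tag{8}$$

where

$$\alpha=\frac1N\sum_i\nu_i\le\bar\nu,\qquad\beta=\frac1N\sum_i\sqrt{k_i}\min\{1,\|s_i^w\|\}.$$

*Step 2: Boundedness of $\xi$.* Let $E=\|\nabla f(\xi)-Nw\|$. By (5), $E\le\sum_i\|s_i^w\|$, and so

$$\beta\ge\frac{\sqrt\kappa}{N}\min\{1,E\}.$$

Consider a time at which $\|\xi\|>R$.

- If $E<c$, then (3) gives $Nw^{\mathrm T}\xi\ge(c-E)\|\xi\|>0$. Neither term of (8) increases $\|\xi\|$.
- If $E\ge c$, then $\frac d{dt}\|\xi\|\le\bar\nu-c\sqrt\kappa/(2N)$, which is negative for large $t$.

Hence $\frac d{dt}\|\xi\|\le0$ for a.e. large $t$ with $\|\xi\|>R$, and $\xi$ is bounded.

*Step 3: Exact gradient tracking.* Let $M$ be a Lipschitz constant of all $\nabla f_i$ on a closed ball containing the trajectory of $\xi$. For a.e. large $t$,

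$$\Big\|\frac d{dt}\nabla f_i(x_i)\Big\|\le M\|\dot\xi\|\le MD\sqrt\kappa.$$

Part 2 of Lemma 3 now applies to the gradient tracker. After a finite time, $s_i^w=0$ and $w=\nabla f(\xi)/N$. Then $\beta=0$, and (8) becomes

$$\dot\xi\in-\alpha\operatorname{Dir}(\nabla f(\xi)).$$

*Step 4: Contradiction.* Since $\alpha=\frac1N\sum_i\dot k_i$ and $\kappa\to\infty$, the integral of $\alpha$ diverges. By Lemma 4, $w=0$ for all large $t$. All four terms in the definition of $\rho_i$ then vanish. Part 3 of Lemma 2 shows that $K$ is bounded, a contradiction.

*Step 5: Conclusion.* The gains are therefore bounded. By Lemmas 2 and 3 there is $T$ such that, on $[T,\infty)$, $\nu_i=\rho_i=0$ a.e. and $q=0$ in both trackers. Lemma 1 and continuity give

$$s_i^x=s_i^w=w_i=0,\qquad x_1=\dots=x_N\quad\text{on }[T,\infty).$$

By (6), $p_i$ and $k_i$ are constant there. Identity (5) for the position tracker shows that every $x_i$ equals the constant $z^\star=\frac1N\sum_jp_j$. For the gradient tracker it gives $\nabla f(z^\star)=\sum_iw_i=0$. Finally, $v_i=y_i-g_i$ is constant in both trackers. ■

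*Remark 1:* Each agent stores $7n+1$ numbers, whatever the size of the network. All agents run the same time-invariant rule. They evaluate no Hessians and do not differentiate the tracker inputs.

*Remark 2:* The three equations in (4) have separate roles. Equation (4a) moves surplus through the network without changing its total. On an unbalanced graph the resulting sliding values of $\sigma_i$ differ between agents, and (4b) makes them nearly equal. The coupling of size $\sqrt{k_i}$ in (4c) can then enforce agreement, while its undetermined drift is dominated by $k_i\tau_i$.

*Remark 3:* On a fixed graph no special initialization is needed. Let agent $i$ integrate $\dot b_i=-k_i^2\sigma_i$ from any initial value and set $v_i=(\mathcal Bb)_i$. Then (4a) and $\sum_iv_i=0$ hold automatically. The conclusions of the theorem hold for $v$, although $b$ may keep moving in $\ker\mathcal B$. This recovers the arbitrary initial states allowed in [6].

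## V. Distributed Adaptive Finite-Time Algorithm on Unbalanced Directed Graphs

On an unbalanced graph, (4a) reads

$$\dot v_i=-d_i(t)k_i^2\sigma_i+\sum_ja_{ij}(t)k_j^2\sigma_j. \tag{9}$$

Agent $i$ now uses its own current out-degree. The other equations are unchanged.

*Theorem 2:* Let Assumptions 1 and 2 hold, and let each agent know $d_i(t)$. With the initial states and disturbances of Theorem 1, all conclusions of that theorem hold without weight balance.

*Proof:* Identity (5) uses only $\sum_i(\mathcal Bu)_i=0$, which holds on every graph. Lemmas 1–4 do not assume balance. The proof of Theorem 1 uses the graph only through (5) and these lemmas, so it applies unchanged. ■

The time $T$ depends on the solution. If a common clock is available, the standard time transformation of prescribed-time control [26] gives a deadline independent of the problem.

*Corollary 1:* Under the hypotheses of Theorem 2, fix $T_p>0$. Multiply the right-hand sides of (4) and (6), except the disturbances, by $\mu(t)=T_p^2/(T_p-t)^2$ on $[0,T_p)$. Then every solution has a time $T_0<T_p$ such that all states are constant on $[T_0,T_p)$, with $x_i=z^\star$ as in Theorem 1. All states and their derivatives are bounded.

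*Proof:* The time $\vartheta=T_pt/(T_p-t)$ satisfies $\dot\vartheta=\mu$ and runs over $[0,\infty)$. In this time the system is (4), (6) with bounded disturbances $\delta_i/\mu$. The transformed weights still satisfy Assumption 2. Apply Theorem 2, and note that $\mu$ is bounded on $[0,T_0]$. ■

The factor $\mu$ itself is unbounded near $T_p$. Theorems 1 and 2 use no such factor.

*Remark 4:* Suppose that the graph is fixed and agent $i$ knows its entry $r_i$ of the positive left null vector of $\mathcal L$, as in [6, Theorem 2]. The weights $r_ia_{ij}$ are then balanced, so Theorem 1 applies without out-degrees.

*Remark 5:* Identical agents need some information beyond their incoming links [27]. Give two agents the cost $z^2$, and give either two or three agents the cost $(z-1)^2$. Both networks can be made strongly connected with every agent receiving, with unit weights, from exactly two agents of the other type. A rule based only on incoming messages and weights has the same type-symmetric trajectories on both networks. The minimizers, however, are $1/2$ and $3/5$.

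## VI. Examples

Both examples are analytical. No simulations are reported.

### A. Example 1

Take two agents with $a_{12}=a_{21}=1$ and

$$f_1(z)=z^2/2-z^6/6,\qquad f_2(z)=z^6/6.$$

The hypotheses of [6, Theorem 1] hold. With unit static gains, $e=x_1-x_2$ and $v=v_1-v_2$, the algorithm of [6] reads

$$\dot x_1=x_1^5-x_1-(\alpha_1+e^2)e-v,\qquad\dot x_2=-x_2^5+(\alpha_2+e^2)e+v,$$

$$\dot v=(\alpha_1+\alpha_2+2e^2)e,\qquad\dot\alpha_i=e^2.$$

Consider the region $x_1\ge10$, $|x_2|\le x_1$, $|v|\le x_1$, $0<\alpha_i\le x_1$. There $0\le e\le2x_1$, so

$$\dot x_1\ge x_1^5-8x_1^3-2x_1^2-2x_1\ge x_1^5/2,$$

$$\max\{|\dot v|,\dot\alpha_i\}\le16x_1^3+4x_1^2<x_1^5/2.$$

Moreover, $\dot x_2<0$ when $x_2=x_1$, and $\dot x_2>0$ when $x_2=-x_1$. The region is thus forward invariant, and every solution starting in it escapes to infinity in finite time.

By Theorem 1, the algorithm (4), (6) reaches $z^\star=0$ in finite time from the same decision variables.

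### B. Example 2

Take three agents with

$$f_1(z)=\int_0^{|z|}e^{-1/u}du+e^{z^2}\sin z,\qquad f_2(z)=-e^{z^2}\sin z,\qquad f_3=0.$$

Let the graph switch, according to any measurable signal, between a directed cycle with one chord and the reversed cycle. The global cost is convex, and all its derivatives vanish at its unique minimizer $0$. Even the centralized gradient flow approaches $0$ only at the rate $1/\log t$. Theorem 2 gives $x_i(t)=0$ after a finite time, with bounded gains.

## VII. Conclusion

Under Assumptions 1 and 2, identical agents with bounded adaptive gains reach a common critical point in finite time, and this point is a minimizer in the convex case. The graph may switch arbitrarily fast, and only the local out-degree is needed to handle imbalance.

The results have three limitations. They require strong connectivity at almost every instant, which is stronger than the joint connectivity used for asymptotic results in [1]. They give no uniform settling time without a common clock. They also rely on ideal relays and exact communication, since persistent measurement errors can make the gains grow indefinitely.

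## Appendix

### A. Proof of Lemma 3

The coordinates decouple, so let $n=1$. Below, $C$ denotes constants that depend only on $N,\underline a,\bar a,\Delta,D$. The threshold $\kappa^\star\ge\max\{1,\Delta\}$ is enlarged finitely many times. In particular, $\kappa\le k_i\le2\kappa$ for large $t$ under the hypotheses of part 1. Differential relations are understood a.e.

*Step 1: The variable $q$.* If $q_i\ne0$, then $|\tau_i|=1$ and

$$\frac d{dt}|q_i|=\tau_i\sigma_i-2-k_i\sum_ja_{ij}(1-\tau_i\tau_j)\le-1.$$

By (F2), $q\equiv0$ after a finite time, for any gains. From then on,

$$2\tau_i+k_i(\mathcal L\tau)_i=\sigma_i. \tag{10}$$

Thus $|(\mathcal L\tau)_i|\le3/\kappa$. Also, $(\mathcal L\tau)_i\le0$ at an index minimizing $\tau_i$. Together with Lemma 1, this gives

$$\operatorname{osc}\tau\le3C_0/\kappa,\qquad\min_i\tau_i\ge\tfrac12\min_i\sigma_i. \tag{11}$$

*Step 2: Agreement of the outputs.* Suppose that $\operatorname{osc}y>0$. By strong connectivity, some agent $i$ with maximal output receives from an agent with a smaller output. Hence $(\mathcal Ly)_i>0$ and $\eta_i=1$. Likewise, some agent $l$ with minimal output has $\eta_l=-1$. By (F1) and (11),

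$$\begin{aligned}\frac d{dt}\operatorname{osc}y&=k_i\tau_i-k_l\tau_l-\sqrt{k_i}-\sqrt{k_l}+\delta_i-\delta_l\\&\le3C_0+2\Delta+2D-2\sqrt\kappa\le-1\end{aligned}$$

if $\kappa^\star$ is large enough. Part 1 follows from (F2).

*Step 3: Dissipation of the surplus.* Put $\hat u_i=(k_i/\kappa)^2\sigma_i$. Under the hypotheses of part 2,

$$\dot s_i=-\kappa^2(\mathcal B\hat u)_i-k_i\tau_i+h_i,\qquad|h_i|\le C\sqrt\kappa, \tag{12}$$

where $h_i=\dot g_i+\sqrt{k_i}\eta_i-\delta_i$. Define

$$\gamma=\underline a/(2\bar d)\le\tfrac12,\qquad F_0=\underline a\gamma^N/4.$$

By (F1), $\dot s_i=0$ where $s_i=0$. So (12) gives, for large $\kappa^\star$,

$$|(\mathcal B\hat u)_i|\le C/\kappa\le F_0\quad\text{whenever }s_i=0. \tag{13}$$

Fix a time with $s\ne0$. Relations (10) and (12) are preserved when $s,\sigma,\tau,h$ all change sign. We may therefore assume that $s_{i_0}>0$ for some $i_0$.

Set $\theta_i=1$ if $\sigma_i>0$, and $\theta_i=-1$ otherwise. Then $\theta_i\in\operatorname{Sgn}(s_i)$ and $\theta_i\hat u_i=|\hat u_i|$. Hence

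$$\theta^{\mathrm T}\mathcal B\hat u=\sum_{i,j}a_{ij}(\theta_j-\theta_i)\hat u_j=2F,\qquad F:=\sum_{i,j:\ \theta_i\ne\theta_j}a_{ij}|\hat u_j|.$$

With $S=\sum_i|s_i|$, (F1) and (12) yield

$$\dot S\le-2\kappa^2F-\sum_i\theta_ik_i\tau_i+C\sqrt\kappa. \tag{14}$$

*Case $F\ge F_0$.* Then $\dot S\le-2F_0\kappa^2+C\kappa\le-1$ for large $\kappa^\star$.

*Case $F<F_0$.* We claim that $\hat u_i\ge\gamma^m$ if information can pass from $i_0$ to $i$ along $m\le N-1$ edges of weight at least $\underline a$. For $m=0$ this holds because $\sigma_{i_0}=1$.

Suppose that $\hat u_j\ge\gamma^m$ and $a_{ij}\ge\underline a$, with $m\le N-2$. If $\theta_i=-1$, then $F\ge\underline a\gamma^m>F_0$, which is excluded. So $\sigma_i>0$ and $s_i\ge0$. If $s_i>0$, then $\hat u_i\ge1$. If $s_i=0$, use (13), and note that every negative term $a_{il}\hat u_l$ is counted in $F$:

$$\bar d\,\hat u_i\ge d_i\hat u_i=(\mathcal B\hat u)_i+\sum_la_{il}\hat u_l\ge-F_0+\underline a\gamma^m-F\ge\tfrac12\underline a\gamma^m.$$

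Thus $\hat u_i\ge\gamma^{m+1}$, which proves the claim.

By strong connectivity, $\hat u_i\ge\gamma^N$ for all $i$. Hence $\theta_i=1$ and $\sigma_i\ge\gamma^N/4$, and (11) gives $\tau_i\ge\gamma^N/8$. By (14),

$$\dot S\le-N\gamma^N\kappa/8+C\sqrt\kappa\le-1$$

for large $\kappa^\star$.

In both cases $\dot S\le-1$, so $s\equiv0$ after a finite time by (F2). Part 1 and (5) then give $y_i=\frac1N\sum_jg_j$. ■

### B. Proof of Lemma 4

Along the solution,

$$\frac d{dt}f(\xi)=-\alpha\|\nabla f(\xi)\|\le0\quad\text{a.e.} \tag{15}$$

*Case (a).* If $\xi$ reaches a minimizer, it remains in the set of minimizers by (15). Suppose that it never does. Then $\|\dot\xi\|=\alpha$ a.e., so $\xi$ has infinite length. For $t\le t_3$, convexity and (15) give

$$\nabla f(\xi(t))^{\mathrm T}(\xi(t)-\xi(t_3))\ge f(\xi(t))-f(\xi(t_3))\ge0.$$

Hence $t\mapsto\|\xi(t)-\xi(t_3)\|$ is nonincreasing on $[t_0,t_3]$. By (F3), $\xi$ has finite length, a contradiction.

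*Case (b).* Let $f_\infty=\lim_{t\to\infty}f(\xi(t))$, and let $\Omega$ be the set of limit points of $\xi$. This set is compact, $f=f_\infty$ on it, and $\operatorname{dist}(\xi(t),\Omega)\to0$.

If $f(\xi(t))>f_\infty$ for all $t$, then (F4) and (15) give

$$\frac d{dt}\varphi(f(\xi)-f_\infty)\le-\alpha$$

for a.e. large $t$. This is impossible, because $\varphi\ge0$ and the integral of $\alpha$ diverges. So $f(\xi(t))=f_\infty$ beyond some $t_1$, and $\alpha\|\nabla f(\xi)\|=0$ a.e. there.

Suppose that $\nabla f(\xi(t_2))\ne0$ for some $t_2\ge t_1$. Let $[t_2,t_3)$ be the maximal interval on which $\nabla f(\xi)\ne0$. On this interval $\alpha=0$ a.e., so $\xi$ is constant. Continuity forces $t_3=\infty$, which again contradicts the divergence of the integral of $\alpha$. ■
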